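# Smoothed Agnostic Learning of Polynomial Threshold Functions over the Hypercube

Claude

*Autonomous unpublished manuscript*

## Abstract

Kou and Meka proved that halfspaces over $\{\pm1\}^n$ can be learned in the bit-flip smoothed agnostic model whenever all linear forms have strictly sub-exponential tails. They asked whether their framework reaches polynomial threshold functions (PTFs) of higher degree. We prove such a theorem in every fixed degree $d$. If polynomials of degree at most $d$ obey a weak tail bound of Hanson–Wright type, then arbitrary functions of $k$ degree-$d$ PTFs are learnable in time $n^{\mathrm{poly}(k/\sigma\epsilon)}$. No independence, symmetry or mixing assumption is needed. For $d=1$ our hypothesis follows from theirs, and our bound has a better dependence on the tail exponent. For $d\ge2$ we show that tail bounds up to degree $d-1$ do not suffice: under them, the problem is as hard as distribution-free agnostic learning of polynomial-weight halfspaces.

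## 1 Introduction

A degree-$d$ polynomial threshold function is the sign of a real polynomial of degree at most $d$. The class contains halfspaces, width-$d$ DNF formulas and $d$-decision lists. For fixed $d$, linear programming learns it from noiseless examples. With arbitrary labels, already the case $d=1$ is believed to be intractable [Dan16].

Positive results therefore restrict the input distribution, usually to one with a great deal of structure. Smoothed analysis offers an alternative. In the model of Chandrasekaran et al. [CKKMS24], the learner is compared with concepts that are evaluated on perturbed inputs, and a tail bound replaces the structural assumptions. Kou and Meka [KM25] brought this model to the hypercube by using bit flips.

Let $\mathcal N_\sigma$ be the product distribution on $\{\pm1\}^n$ whose coordinates equal $-1$ with probability $\sigma$. Let $\odot$ denote the coordinatewise product.

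**Definition 1.1 (Benchmarks).** For a class $\mathcal F$ and a distribution $\mathcal D$ on $\{\pm1\}^n\times\{\pm1\}$, put
$$\mathrm{opt}=\min_{f\in\mathcal F}\Pr_{\mathcal D}[f(x)\ne y],\qquad \mathrm{opt}_\sigma=\min_{f\in\mathcal F}\Pr_{\mathcal D,\,z\sim\mathcal N_\sigma}[f(x\odot z)\ne y].$$

The main theorem of [KM25] assumes that, for some $\alpha>0$,
$$\Pr[|\langle w,x\rangle|>t]\le2e^{-(t/\lambda)^{1+\alpha}}\quad\text{for all unit vectors }w\text{ and all }t>0.\tag{1}$$
It learns halfspaces to error $\mathrm{opt}_\sigma+\epsilon$ in time $n^{O(D)}$, where $D=(\lambda/\sigma\epsilon)^{O((1+1/\alpha)^3)}$. PTFs of higher degree are left open there.

**Our contribution.** We extend (1) from linear forms to polynomials of degree at most $d$, and call the distributions that satisfy the extension *sub-exponential of order $d$* (Definition 3.3). Order one is a centered version of (1). Order two is a weak Hanson–Wright inequality. Let $\mathcal F_{d,k}$ be the class of all functions $g(f_1,\dots,f_k)$, where $g:\{\pm1\}^k\to\{\pm1\}$ is arbitrary and each $f_i$ is a degree-$d$ PTF.

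**Theorem 1.2 (Informal, see Theorem 4.6).** *Fix $d$. If the marginal is sub-exponential of order $d$, with tail exponent $\alpha>0$ and scale $\lambda$, then $\mathcal F_{d,k}$ can be learned to error $\mathrm{opt}_\sigma+\epsilon$ in time $n^{O(D)}$, where*
$$D=(k\lambda/\sigma\epsilon)^{O((1+1/\alpha)^d)}.$$

The case $d=k=1$ contains the theorem of [KM25], with $(1+1/\alpha)^3$ replaced by $1+1/\alpha$. We also treat the endpoint $\alpha=0$, and we reach the unsmoothed benchmark $\mathrm{opt}$ when the inputs themselves have been perturbed. For $d\ge2$ our hypothesis is stronger than (1). Theorem 4.7 shows why: under order $d-1$, the problem contains distribution-free agnostic learning.

## 2 Related Work

**Distributional Assumptions in Learning PTFs:** Under the uniform distribution, PTFs are agnostically learnable because they have low noise sensitivity [HKM14, DRST14]. Chandrasekaran, Gaitonde, Moitra and Vasilyan [CGMV26] recently carried this over to Ising models of bounded width, among others, in which every pinning satisfies a Poincaré inequality. Their exponents are much better than ours and they need no smoothing. Our hypothesis concerns only moments, and it holds for distributions whose Poincaré constant grows with $n$ even after smoothing (Appendix D).

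**Smoothed Analysis:** With Gaussian perturbations, [CKKMS24] learn concepts that depend on a low-dimensional projection of the input. Koehler and Wu [KW25] sharpen these bounds and develop the approximation theory under Carleman's condition. Diakonikolas and Kane [DK26] prove nearly matching statistical query lower bounds for halfspaces. Sandwiching polynomials for low-dimensional concepts are constructed in [KSV26]. All these upper bounds deteriorate with the intrinsic dimension of the concept, which for a quadratic threshold function can be $n$.

**Sources of the Techniques:** Our tail condition is a weakening of the inequalities of Latała [Lat06] and Adamczak and Wolff [AW15], with the centering used in [GSS19]. Splitting off products of lower-degree polynomials until the remainder has small moments is an idea of Kane [Kan11]; see also [DS14]. Restricting a PTF along a decision tree goes back to [DSTW14, HKM14]. Anti-concentration from many disjoint monomials is studied in [MNV16]. Viewing a bit flip as occasional uniform resampling is the rerandomization trick of [KM25].

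## 3 Preliminaries

We identify a function on the cube with its multilinear polynomial $p=\sum_S\hat p(S)x_S$, where $x_S=\prod_{i\in S}x_i$. Its derivatives are $\partial_Sp=\sum_{T\supseteq S}\hat p(T)x_{T\setminus S}$. For all $x,x'\in\mathbb C^n$,
$$p(x')=\sum_S\partial_Sp(x)\,(x'-x)_S.\tag{2}$$

**Definition 3.1 (Forms).** A *form of degree $j$* is a real polynomial $A=\sum_{|S|=j}\hat A(S)x_S$. We write $\|A\|$ for the Euclidean norm of its coefficients. Its flattenings are the matrices
$$M_a(A)=\big(\hat A(S\cup T)\big)_{|S|=a,\ |T|=j-a},$$
whose entries vanish when $S$ meets $T$. We let $\|A\|_{\rm op}$ be the largest spectral norm of $M_a(A)$ over $1\le a<j$. For $j=1$ it is zero.

Note that $\|M_a(A)\|_F^2=\sum_{|S|=a}\|\partial_SA\|^2=\binom ja\|A\|^2$. Hence $\|A\|_{\rm op}\le2^{j/2}\|A\|$.

For every distribution $\mu$, the map from the coefficients of $p$ to the numbers $\mathbb E_\mu\partial_Sp$ is unitriangular. These numbers therefore determine $p$ and can be prescribed freely.

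**Definition 3.2 (Centering).** For a form $A$, let $A^\mu$ be the polynomial with $\mathbb E_\mu\partial_SA^\mu=\hat A(S)$ for every $S$.

Thus $A^\mu$ equals $A$ plus terms of lower degree. It is linear in $A$, and $\partial_S(A^\mu)=(\partial_SA)^\mu$. For a linear form, $A^\mu=A-\mathbb E_\mu A$.

**Definition 3.3 (Sub-exponential of order $d$).** Let $0\le\alpha\le1$, $\lambda\ge2$, $\kappa\ge1$ and $\gamma=1/(1+\alpha)$. A distribution $\mu$ on $\{\pm1\}^n$ is *$(\alpha,\lambda,\kappa)$-sub-exponential of order $d$* if, for every form $A$ of degree between $1$ and $d$ and every $q\ge2$,
$$\|A^\mu\|_{L^q(\mu)}\le\lambda\big(q^{\gamma}\|A\|+q^\kappa\|A\|_{\rm op}\big).\tag{3}$$

Condition (1) implies (3) for $d=1$, with parameters $(\min\{\alpha,1\},O(\lambda),1)$. The constant $\kappa$ is arbitrary, so forms of higher degree may have tails as heavy as $\exp(-t^{1/\kappa})$.

**Fact 3.4 ([AW15, Theorem 1.4]).** *For a product distribution $\mu$ on the cube, a form $A$ of degree $1\le j\le d$, and $q\ge2$,*
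$$\|A^\mu\|_{L^q(\mu)}\le C_d\big(\sqrt q\,\|A\|+q^{d/2}\|A\|_{\rm op}\big).$$

The cited bound is a sum of terms $q^{|\mathcal J|/2}\|\mathbb E\nabla^lA^\mu\|_{\mathcal J}$ over $l\le j$ and partitions $\mathcal J$ of $[l]$. The terms with $l<j$ vanish. The one-block norm is $\sqrt{j!}\,\|A\|$, and the others are at most $\sqrt{j!}\,\|A\|_{\rm op}$. The same bound, with a constant depending also on the model parameters, holds for Dobrushin Ising models with bounded fields [AKPS19, Theorem 2.2].

**Fact 3.5 ([HKM14]).** *Let $f$ be a degree-$d$ PTF, let $v$ be uniform on the cube, and let $v'$ resample each coordinate of $v$ independently with probability $\beta$. Then $\Pr[f(v)\ne f(v')]\le2^{O(d)}\beta^{1/(4d+6)}$.*

**Fact 3.6 ([O'D14, Chapter 9]).** *Under the uniform distribution, a polynomial $F\ne0$ of degree at most $d$ satisfies $\|F\|_q\le(q-1)^{d/2}\|F\|_2$ for $q\ge2$. By the Paley–Zygmund inequality, $\Pr[|F|>\|F\|_2/2]\ge9^{-d}/2$.*

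**Notation.** We take $\sigma,\epsilon,\delta\in(0,1/2]$, $\rho=1-2\sigma$ and $\operatorname{sign}(0)=1$. If $\alpha>0$, then $s=1+1/\alpha$. The letter $C$ denotes constants that depend only on $d$ and $\kappa$ and may change from line to line. The form $A|_I$ keeps the monomials of $A$ contained in $I$.

Throughout, $\nu=\mu_\sigma$ is the law of $v=x\odot z$ for independent $x\sim\mu$ and $z\sim\mathcal N_\sigma$. Norms $\|\cdot\|_q$ of functions on the cube refer to $\nu$ unless stated otherwise. Put
$$p^{[j]}=\sum_{|S|=j}(\mathbb E_\nu\partial_Sp)\,x_S,\qquad N_j(p)=\Big(\sum_{l\ge j}\|p^{[l]}\|^2\Big)^{1/2}.$$
Then $p=\sum_j(p^{[j]})^\nu$, each $N_j$ is a seminorm, and $N_1(p)=0$ only if $p$ is constant.

## 4 Technical Overview

We approximate the concept itself under the perturbed marginal $\nu$. The proof has three parts:

1. The tail condition passes from $\mu$ to $\nu$.
2. The tail condition gives exponentially accurate polynomial approximations of $e^{\mathrm ip}$.
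3. The noise gives every PTF a margin once a few coordinates are fixed.

### 4.1 Reduction to $L_1$ Approximation

The algorithm is $L_1$ polynomial regression, followed by thresholding and validation.

**Fact 4.1 ([KKMS08, proof of Theorem 5]).** *Degree-$D$ regression uses $\mathrm{poly}(n^D/\epsilon)\log(1/\delta)$ samples and time polynomial in this number. With probability at least $1-\delta$, its hypothesis has error at most $\frac12\min_{\deg P\le D}\mathbb E|y-P(x)|+\epsilon$.*

### 4.2 From the Marginal to Its Perturbation

**Lemma 4.2.** *If $\mu$ is $(\alpha,\lambda,\kappa)$-sub-exponential of order $d$, then $\mu_\sigma$ is $(\alpha,C\lambda,2\kappa+2d)$-sub-exponential of order $d$.*

The proof is in Appendix A. The change of parameters affects only the constants $C$ in our bounds. In Lemmas 4.3 and 4.4, and in Appendices B, C and E, we therefore assume that $\nu$ itself satisfies (3).

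### 4.3 Handling Heavy Tails via Factorization

The moments of a cubic form can grow like $q^{3/2}$ even under the uniform distribution. So the Taylor series of $e^{\mathrm ip}$ gives no dimension-free approximation. Following Kane, we write $p$ as a form of small operator norm, plus signed squares of lower-degree polynomials, plus a lower-degree remainder. The exponential turns this sum into a product of factors of modulus one, which we approximate separately by induction on the degree.

**Lemma 4.3.** *Let $L\ge\lambda$, and let $p$ be a real polynomial of degree at most $d$ with $N_1(p)\le L$. There is a complex polynomial $P$ with $\|e^{\mathrm ip}-P\|_L\le e^{-L}$. Its degree is at most $L^{Cs^d}$ if $\alpha>0$, and is bounded in terms of $d,\kappa,L$ if $\alpha=0$.*

The proof is in Appendix B.

### 4.4 Handling Small Margins via Decision Trees

Given a decision tree on the coordinates, let $\ell(v)$ be the leaf reached by $v$. Let $p_\ell$ be $p$ with the coordinates queried on the path to $\ell$ fixed to their values on that path. We regard $p_\ell$ as a function on the whole cube.

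**Lemma 4.4.** *For every real polynomial $p$ of degree at most $d$, there are $K\le(\lambda/\sigma\epsilon)^C$ and a decision tree of depth at most $K$ such that*
$$\Pr_{v\sim\nu}\big[N_1(p_{\ell(v)})>K|p(v)|\big]\le\epsilon.$$

Conditioning on a leaf may destroy (3), so $N_1(p_\ell)$ is computed under the unconditioned $\nu$. We pay for this with union bounds over all $2^K$ leaves, which the exponential accuracy in Lemma 4.3 makes affordable. The proof is in Appendix C. It uses noise sensitivity where [KM25] use the Berry–Esseen theorem.

### 4.5 Results

Appendix C combines the three lemmas into the following bound.

**Lemma 4.5.** *Let $\mu$ be $(\alpha,\lambda,\kappa)$-sub-exponential of order $d$. For every $f\in\mathcal F_{d,k}$ there is a real polynomial $P$ of degree at most $D$ with $\mathbb E_{\mu_\sigma}|f-P|\le\epsilon$. If $\alpha>0$, one can take*
$$D=(k\lambda/\sigma\epsilon)^{C(1+1/\alpha)^d}.$$
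*If $\alpha=0$, one can take a $D$ that depends only on $d,\kappa,k,\lambda,\sigma,\epsilon$.*

**Theorem 4.6.** *Let $\mu$ and $D$ be as in Lemma 4.5, with $D\ge1/\epsilon$, and let the concept class be $\mathcal F_{d,k}$. There is an algorithm that uses $n^{O(D)}\log(1/\delta)$ samples from $\mathcal D$ and time polynomial in this number. With probability at least $1-\delta$, it outputs $h$ such that:*

*(a) if the marginal of $\mathcal D$ is $\mu$, then $\Pr_{\mathcal D}[h(x)\ne y]\le\mathrm{opt}_\sigma+\epsilon$;*

*(b) if the marginal of $\mathcal D$ is $\mu_\sigma$, then $\Pr_{\mathcal D}[h(x)\ne y]\le\mathrm{opt}+\epsilon$.*

*Proof.* Let $f$ attain the benchmark and let $P$ be given by Lemma 4.5. For (a), the polynomial $\bar P(x)=\mathbb E_zP(x\odot z)$ has degree at most $D$, and
$$\tfrac12\mathbb E|y-\bar P(x)|\le\tfrac12\mathbb E|y-f(x\odot z)|+\tfrac12\mathbb E_{\mu_\sigma}|f-P|\le\mathrm{opt}_\sigma+\epsilon/2.$$
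For (b), $\frac12\mathbb E|y-P(x)|\le\mathrm{opt}+\epsilon/2$. In both cases apply Fact 4.1 with $\epsilon/2$. ∎

The order in the hypothesis cannot be lowered, in the following sense.

**Theorem 4.7.** *Fix $d\ge2$ and $\sigma<1/2$. For a suitable constant $\lambda_d$, let $\mathcal M$ consist of the mean-zero distributions that are $(1,\lambda_d,d)$-sub-exponential of order $d-1$. These distributions are in particular sub-Gaussian.*

*(a) For infinitely many $n$ there are $\mu\in\mathcal M$ and a degree-$d$ PTF $f$ such that every family of polynomials $P_z$ with $\mathbb E_{x\sim\mu,z}|P_z(x)-f(x\odot z)|\le1/6$ has maximum degree $\Omega(\sqrt n)$.*

*(b) Suppose that, for each fixed $\epsilon$, degree-$d$ PTFs can be learned to error $\mathrm{opt}_\sigma+\epsilon$ in polynomial time under all marginals in $\mathcal M$. Then, for each fixed $\epsilon$, halfspaces on $\{\pm1\}^m$ with integer weights of Euclidean norm at most $W$ can be learned to error $\mathrm{opt}+\epsilon$ under every distribution, in time $\mathrm{poly}(m,W)$ and with a randomized hypothesis.*

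The proof is in Appendix D. Table 1 compares Theorem 4.6 with earlier results on the hypercube.

| Work | Concepts | Marginal | Benchmark | Exponent of $n$ |
|---|---|---|---|---|
| [HKM14, DRST14] | degree-$d$ PTFs | uniform | $\mathrm{opt}$ | $\epsilon^{-O(d)}$ |
| [CGMV26] | degree-$d$ PTFs | bounded-width Ising, pinned Poincaré | $\mathrm{opt}$ | $\tilde O(\epsilon^{-2})$ |
| [KM25] | halfspaces | tail bound (1) | $\mathrm{opt}_\sigma$ | $(\lambda/\sigma\epsilon)^{O(s^3)}$ |
| **This paper** | halfspaces | tail bound (1) | $\mathrm{opt}_\sigma$ | $(\lambda/\sigma\epsilon)^{O(s)}$ |
| **This paper** | $\mathcal F_{d,k}$ | tail bound (3) | $\mathrm{opt}_\sigma$ | $(k\lambda/\sigma\epsilon)^{O(s^d)}$ |

*Table 1: Guarantees for fixed $d$ and $\kappa$, with $s=1+1/\alpha$.*

## 5 Conclusion and Open Problems

Under bit-flip smoothing, tail bounds in degree $d$ suffice to learn threshold functions of degree $d$, while tail bounds in degree $d-1$ leave a distribution-free problem.

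We have not optimized the dependence of $C$ on $d$. We do not know whether, for $d\ge2$, the exponent in Theorem 4.6(a) can be made polylogarithmic in $1/\epsilon$, as it is for low-dimensional concepts with Gaussian noise [KW25]. We also do not know whether the single-term bound $\|A^\mu\|_{L^q(\mu)}\le\lambda q^\kappa\|A\|$ with $\kappa>1$ suffices for efficient learning, even for halfspaces.

## References

- [AKPS19] R. Adamczak, M. Kotowski, B. Polaczyk, M. Strzelecki. A note on concentration for polynomials in the Ising model. *Electron. J. Probab.* 24, 2019.
- [AW15] R. Adamczak, P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields* 162, 2015.
- [CGMV26] G. Chandrasekaran, J. Gaitonde, A. Moitra, A. Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109.
- [CKKMS24] G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka, K. Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. *COLT*, 2024.
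- [Dan16] A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.
- [DK26] I. Diakonikolas, D. Kane. Statistical query lower bounds for smoothed agnostic learning. arXiv:2602.21191.
- [DRST14] I. Diakonikolas, P. Raghavendra, R. Servedio, L.-Y. Tan. Average sensitivity and noise sensitivity of polynomial threshold functions. *SIAM J. Comput.* 43, 2014.
- [DS14] A. De, R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. *STOC*, 2014.
- [DSTW14] I. Diakonikolas, R. Servedio, L.-Y. Tan, A. Wan. A regularity lemma and low-weight approximators for low-degree polynomial threshold functions. *Theory Comput.* 10, 2014.
- [GSS19] F. Götze, H. Sambale, A. Sinulis. Higher order concentration for functions of weakly dependent random variables. *Electron. J. Probab.* 24, 2019.
- [HKM14] P. Harsha, A. Klivans, R. Meka. Bounding the sensitivity of polynomial threshold functions. *Theory Comput.* 10, 2014.
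- [Kan11] D. Kane. $k$-independent Gaussians fool polynomial threshold functions. *CCC*, 2011.
- [KKM13] D. Kane, A. Klivans, R. Meka. Learning halfspaces under log-concave densities: polynomial approximations and moment matching. *COLT*, 2013.
- [KKMS08] A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.* 37, 2008.
- [KM25] Y. Kou, R. Meka. Smoothed agnostic learning of halfspaces over the hypercube. *NeurIPS*, 2025. arXiv:2511.17782.
- [KSV26] A. Klivans, K. Stavropoulos, A. Vasilyan. Sandwiching polynomials for geometric concepts with low intrinsic dimension. arXiv:2602.24178.
- [KW25] F. Koehler, B. Wu. Constructive approximation under Carleman's condition, with applications to smoothed analysis. arXiv:2512.04371.
- [Lat06] R. Latała. Estimates of moments and tails of Gaussian chaoses. *Ann. Probab.* 34, 2006.
- [MNV16] R. Meka, O. Nguyen, V. Vu. Anti-concentration for polynomials of independent random variables. *Theory Comput.* 12, 2016.
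- [O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [Pat92] R. Paturi. On the degree of polynomials that approximate symmetric Boolean functions. *STOC*, 1992.

## A Tails of the Perturbed Marginal

*Proof of Lemma 4.2.* Let $A$ be a form of degree $1\le j\le d$ with $\|A\|=1$. Put $\eta=\|A\|_{\rm op}\le2^{d/2}$ and $p=A^\nu$.

**Making the noise additive.** Given $x$, the variables $v_i-\rho x_i$ are independent, centered and lie in $[-2,2]$. The function $|p|^q$ is convex in each coordinate. Replacing these variables one at a time by uniform elements of $\{\pm2\}$ gives
$$\mathbb E|p(v)|^q\le\mathbb E|p(\rho x+2\omega)|^q,$$
where $\omega$ is uniform on the cube and independent of $x$.

For $|U|\le j$ we have $(\partial_Up)(\rho x)=\rho^{j-|U|}(\partial_UA)^\mu(x)$. Indeed, applying $\mathbb E_\mu\partial_T$ to the left side gives $\rho^{|T|}\mathbb E_\nu\partial_T\partial_Up=\rho^{|T|}\widehat{\partial_UA}(T)$, and the right side gives the same value. By (2),
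$$p(\rho x+2\omega)=\sum_{b=0}^j2^{j-b}\rho^b\,B_b^\mu(x),\qquad B_b=\sum_{|U|=j-b}\omega_U\,\partial_UA.\tag{4}$$
Here $B_b$ is a form of degree $b$ in $x$, with coefficients depending on $\omega$. We claim that for $1\le b\le j$, with moments taken over $\omega$,
$$\big\|\,\|B_b\|\,\big\|_q\le C(1+q^{d/2}\sqrt\eta),\qquad\big\|\,\|B_b\|_{\rm op}\big\|_q\le Cq^{d/2}\sqrt\eta.\tag{5}$$

**Proof of (5).** The case $b=j$ is immediate, since $B_j=A$. Let $0\le a<b<j$ and $M=M_a(B_b)$. Expand $MM^{\mathsf T}$ as a sum over pairs $U,U'$ and group the terms by $t=|U\setminus U'|$. This gives $MM^{\mathsf T}=\sum_{t=0}^{j-b}G_t$, where
$$(G_t)_{S,S'}=\binom{j-a-t}{b-a}\sum_{\substack{|U_1|=|U_2|=t\\U_1\cap U_2=\emptyset}}\omega_{U_1\cup U_2}\sum_{|Z|=j-a-t}\hat A(S\cup U_1\cup Z)\,\hat A(S'\cup U_2\cup Z).$$
The set $Z$ is the union of $U\cap U'$ and the column index.

The inner sum is zero or an entry of $M_{a+t}(A)M_{a+t}(A)^{\mathsf T}$. Each entry arises from at most $C$ tuples $(S,S',U_1,U_2)$, and each monomial in $\omega$ arises from at most $C$ pairs $(U_1,U_2)$. Also $a+t<j$. So if $a+t\ge1$, Parseval's identity gives
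$$\mathbb E\|G_t\|_F^2\le C\,\|M_{a+t}(A)M_{a+t}(A)^{\mathsf T}\|_F^2\le C\eta^2.$$
By Minkowski's inequality and Fact 3.6 applied to each entry, $\big\|\,\|G_t\|_F\big\|_q\le Cq^d\eta$. If $a=t=0$, then $G_0$ is the constant $\binom jb$.

For $a=0$ we have $MM^{\mathsf T}=\|B_b\|^2$, which proves the first bound in (5). For $a\ge1$, the squared spectral norm of $M$ is at most $\|MM^{\mathsf T}\|_F$, which proves the second.

**Conclusion.** Bound the term $B_0=A(\omega)$ of (4) by Fact 3.4. For the other terms, condition on $\omega$, apply (3) for $\mu$, and then use (5). Since $1/2\le\gamma\le1\le\kappa$,
$$\|p\|_{L^q(\nu)}\le C\lambda\big(q^\gamma+q^{\kappa+d}\sqrt\eta\big).$$
Finally, $q^{\kappa+d}\sqrt\eta\le1+q^{2\kappa+2d}\eta$. ∎

## B Polynomial Approximation for $e^{\mathrm ip}$

Let $L\ge\lambda\ge2$. We call $P$ an *$L$-approximation* of $F$ if $\|F-P\|_L\le e^{-L}$. For $0\le j\le d$, let $D_j(L)$ be the least integer such that $e^{\mathrm ip}$ has an $L$-approximation of degree at most $D_j(L)$ for every real $p$ with $\deg p\le j$ and $N_1(p)\le L$. This quantity is nondecreasing in $L$, and $D_0(L)=0$.

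**Lemma B.1.** *Let $\Psi$ be a trigonometric polynomial of degree at most $m$, where $m\ge1$, with $|\Psi|\le2$ on $\mathbb R$. If $\deg p\le j$ and $N_1(p)\le1$, then $\Psi(p)$ has an $L$-approximation of degree at most $D_j(L+2m)$.*

*Proof.* Write $\Psi(p)=\sum_{|l|\le m}c_le^{\mathrm ilp}$, where $|c_l|\le2$. Replace each exponential by an $(L+2m)$-approximation. The total error is at most $2(2m+1)e^{-L-2m}\le e^{-L}$. ∎

**Lemma B.2.** *If $b$ is real, $\deg b\le j$ and $N_0(b)\le L$, then $e^{\pm\mathrm ib^2}$ has an $L$-approximation of degree at most $D_j(L^C)$.*

*Proof.* Apply Lemma E.1 with $q=4L^2$ and Markov's inequality. This gives $R$ with $L\le R\le L^C$ and $\Pr[|b|>R]\le e^{-4L^2}$.

Write $\arcsin u=\sum_la_lu^l$, where $a_l\ge0$ and $\sum_la_l=\pi/2$. Put $m=\lceil80R^2\rceil$ and
$$h(\theta)=2R\sum_{l\le m}a_l\sin^l\theta,\qquad\Psi=\sum_{l<m}\frac{(\pm\mathrm ih^2)^l}{l!}.$$
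Then $\Psi$ is a trigonometric polynomial of degree at most $2m^2$. Since $|h|\le\pi R$, we have
$$|\Psi-e^{\pm\mathrm ih^2}|\le(\pi R)^{2m}/m!\le e^{-m}$$
everywhere. In particular $|\Psi|\le2$.

For $|t|\le R$ we have $|\sin(t/2R)|\le1/2$, so $|h(t/2R)-t|\le\pi R2^{-m}$. For such $t$,
$$|\Psi(t/2R)-e^{\pm\mathrm it^2}|\le e^{-m}+14R^22^{-m}\le e^{-4L}.$$
On the event $|b|>R$ the error is at most $3$. Hence $\|\Psi(b/2R)-e^{\pm\mathrm ib^2}\|_L\le4e^{-4L}$. Now take a $2L$-approximation of $\Psi(b/2R)$ from Lemma B.1, and note that $4e^{-4L}+e^{-2L}\le e^{-L}$. ∎

The next lemma is one round of Kane's decomposition [Kan11], adapted to $\nu$.

**Lemma B.3.** *Let $1\le j\le d$ and $0<\tau\le1$. Every real $p$ with $\deg p\le j$ and $N_1(p)\le L$ can be written on the cube as*
$$p=A^\nu+\sum_{l=1}^r(b_l^2-c_l^2)+p_-,\qquad r\le2^d/\tau^2.$$
*Here $A$ is a form of degree $j$ with $\|A\|\le L$ and $\|A\|_{\rm op}\le\tau L$. The polynomials $b_l,c_l,p_-$ have degree less than $j$. They satisfy $N_0(b_l),N_0(c_l)\le L$ and $N_1(p_-)\le CL^3(r+1)$.*

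*Proof.* Start with $A=p^{[j]}$, which is the degree-$j$ part of $p$. Put $t=2^{-d}\tau L$.

Suppose $\|A\|_{\rm op}>\tau L$. Singular vectors of a flattening give unit forms $B,B'$, of positive degrees adding up to $j$, such that the degree-$j$ part $W$ of $BB'$ satisfies $\langle A,W\rangle>\tau L$. By Cauchy–Schwarz, $\|W\|^2\le2^d$. Therefore
$$\|A-tW\|^2\le\|A\|^2-2^{-d}\tau^2L^2.$$
Replace $A$ by $A-tW$ and record
$$b=\tfrac{\sqrt t}2\big(B^\nu+B'^\nu\big),\qquad c=\tfrac{\sqrt t}2\big(B^\nu-B'^\nu\big).$$
Then $N_0(b),N_0(c)\le\sqrt t\le L$, and $b^2-c^2=tB^\nu B'^\nu$ has degree-$j$ part $tW$.

The process stops after at most $2^d/\tau^2$ steps. Define $p_-$ by the displayed identity. Its degree-$j$ part vanishes, and Lemma E.2 gives $N_1(p_-)\le2L+C\lambda^2rt$. ∎

**Lemma B.4.** *There are an integer $m\ge1$ and a univariate polynomial $U$ of degree at most $m$, both depending only on $L$ and $\alpha$, with the following property. If a real random variable $X$ has $\|X\|_q\le2L^2q^\gamma$ for $2\le q\le4Lm$, then $\|e^{\mathrm iX}-U(X)\|_{2L}\le e^{-L}/4$. If $\alpha>0$, then $m\le L^{Cs}$.*

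*Proof.* Let $T_m(t)=\sum_{l<m}(\mathrm it)^l/l!$. For real $t$ we have $|e^{\mathrm it}-T_m(t)|\le(e|t|/m)^m$.

If $\alpha>0$, take $U=T_m$ with $m=\lceil(4e^2L^3)^s\rceil$. Since $1-\gamma=1/s$, the error is at most
$$\big(e\|X\|_{2Lm}/m\big)^m\le\big(4eL^3m^{-1/s}\big)^m\le e^{-m}\le e^{-L}/4.$$

If $\alpha=0$, we multiply Taylor polynomials of increasing degrees, in the manner of [KKM13]. Let $M=\lceil16eL^3\rceil$, $U_0=1$ and $U_t(X)=U_{t-1}(X)T_{m_t}(X/M)$. The moment bound gives $\|e^{\mathrm iX/M}-T_{m_t}(X/M)\|_{4L}\le2^{-m_t}$. By Hölder's inequality,
$$\|U_t(X)-e^{\mathrm itX/M}\|_{2L}\le\|U_{t-1}(X)-e^{\mathrm i(t-1)X/M}\|_{2L}+2^{-m_t}\|U_{t-1}(X)\|_{4L}.$$
The last norm is bounded in terms of $L,m_1,\dots,m_{t-1}$. Choose $m_t$ so that the last term is at most $e^{-L}/(4M)$. Take $U=U_M$ and $m=\sum_tm_t$. Only moments of order at most $4Lm$ were used. ∎

*Proof of Lemma 4.3.* We bound $D_j(L)$ for $j\ge1$. Take $m$ from Lemma B.4 and apply Lemma B.3 with $\tau=(4Lm)^{-\kappa}$. Then
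$$e^{\mathrm ip}=e^{\mathrm iA^\nu}F,\qquad F=e^{\mathrm ip_-}\prod_{l=1}^re^{\mathrm ib_l^2}e^{-\mathrm ic_l^2}.$$
By (3), $\|A^\nu\|_q\le2L^2q^\gamma$ for $2\le q\le4Lm$. So Lemma B.4 approximates $e^{\mathrm iA^\nu}$ to within $e^{-L}/4$ in $\|\cdot\|_{2L}$, with degree at most $dm$.

The function $F$ has $r'=2r+1$ factors. Let $L'=CL^3r'$ be large enough that $L'\ge8Lr'$ and $L'\ge N_1(p_-)$. By the definition of $D_{j-1}$ and Lemma B.2, each factor has an $L'$-approximation of degree at most $D_{j-1}(L'^C)$. By Lemma E.4, the product of these approximations is within $2r'e^{-L'}\le e^{-L}/4$ of $F$ in $\|\cdot\|_{2L}$.

A second use of Lemma E.4, with two factors, gives an $L$-approximation of $e^{\mathrm ip}$. Since $r'\le(Lm)^C$, we have shown
$$D_j(L)\le dm+(Lm)^C\,D_{j-1}\big((Lm)^C\big).$$
This recursion does not involve $n$, which settles the case $\alpha=0$. For $\alpha>0$ we have $m\le L^{Cs}$, and induction on $j\le d$ gives $D_j(L)\le L^{Cs^j}$. ∎

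## C Polynomial Approximation for Threshold Functions

### C.1 Random Subsets Retain Mass

**Lemma C.1.** *Let $A$ be a form of degree $1\le j\le d$, let $0<\theta\le1$, and put $m=\lceil8/(\epsilon\theta^{2d})\rceil$. There is a set $J$ of at most $d^2m^2$ variables of $A$ with the following property. If $I$ contains each coordinate independently with probability $\theta$, then*
$$\Pr\big[\|A|_I\|^2<\tfrac12\theta^d\|A|_{J^c}\|^2\big]\le\epsilon.$$

*Proof.* Let $J_0=\emptyset$. For $t=1,\dots,m$ proceed as follows. If $A|_{J_{t-1}^c}=0$, take $J=J_{t-1}$, and the claim is trivial. Otherwise let $\pi_t$ be the distribution on sets $S\subseteq J_{t-1}^c$ with $\pi_t(S)$ proportional to $\hat A(S)^2$. Obtain $J_t$ from $J_{t-1}$ by adding every $i$ with $\Pr_{S\sim\pi_t}[i\in S]>1/(dm)$. This adds at most $d^2m$ coordinates. Finally put $J=J_m$.

Let $X_t=\pi_t\{S:S\subseteq I\}\in[0,1]$. Its mean is $\theta^j$. For $t<t'$, every set in the support of $\pi_{t'}$ avoids $J_t$. Hence
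$$\operatorname{Cov}(X_t,X_{t'})\le\Pr_{S\sim\pi_t,\,S'\sim\pi_{t'}}[S\cap S'\ne\emptyset]\le1/m.$$
The average of the $X_t$ therefore has variance at most $2/m$. By Chebyshev's inequality, with probability at least $1-\epsilon$ some $X_t$ is at least $\theta^j/2$. In that case
$$\|A|_I\|^2\ge X_t\,\|A|_{J_{t-1}^c}\|^2\ge\tfrac12\theta^d\|A|_{J^c}\|^2.\qquad∎$$

### C.2 Proof of Lemma 4.4

For $j=d+1,d,\dots,1$ we construct a number $1\le K\le(\lambda/\sigma\epsilon)^C$ and a tree of depth at most $K$ such that
$$\Pr\big[N_j(p_{\ell(v)})>K|p(v)|\big]\le3(d+1-j)\epsilon.\tag{6}$$
The lemma follows from the case $j=1$ after rescaling $\epsilon$. For $j=d+1$ the trivial tree works. Suppose that a tree and a number $K$ satisfy (6) for $j+1$.

**The new tree.** By Fact 3.5, choose $\beta\ge\epsilon^C$ so that resampling at rate $\beta$ changes any degree-$d$ PTF with probability at most $9^{-d}\epsilon/4$. Put $\theta=2\sigma\beta$ and $\eta=\theta^{d/2}/8$.

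For each leaf $\ell$, let $A_\ell=(p_\ell)^{[j]}$. Let $J_\ell$ be the set given by Lemma C.1 for $A_\ell$, and put $w_\ell=\|A_\ell|_{J_\ell^c}\|$. The new tree queries all of $J_\ell$ below $\ell$. Until the last step of the proof, $\ell(v)$ refers to the old tree.

**A coupling.** Draw $x\sim\mu$. Let $\mathcal R$ contain each coordinate independently with probability $2\sigma$. Let $v$ be uniform on $\mathcal R$ and equal to $x$ elsewhere. Let $I$ contain each element of $\mathcal R$ independently with probability $\beta$, and obtain $v'$ from $v$ by resampling $I$ uniformly. Both $v$ and $v'$ have law $\nu$. Write $\mathcal H=(x,\mathcal R,I,v)$.

Let $Q_\ell$ be the set of coordinates queried on the path to $\ell$. The event $\ell(v)=\ell$ depends only on the coordinates of $v$ in $Q_\ell$. Neither $p_\ell$ nor $A_\ell$ involves these coordinates.

With $\Delta_j$ as in Lemma E.1, put $Z_\ell=\mathbb E[\Delta_j(p_\ell)(v')\mid\mathcal H]$. Let $q=K+\ln(1/\epsilon)+2$ and $H=eC\lambda q^\kappa$, where $C\ge1$ is the constant of that lemma. Let $\mathcal G$ be the event that the leaf $\ell=\ell(v)$ satisfies
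$$\|A_\ell|_I\|\ge5\eta w_\ell\qquad\text{and}\qquad Z_\ell\le HN_{j+1}(p_\ell).$$
The set $I\setminus Q_\ell$ has density $\theta$ and is independent of the event $\ell(v)=\ell$. So the first condition fails with probability at most $\epsilon$, by Lemma C.1. For a fixed leaf, the second fails with probability at most $e^{-q}$, by Lemma E.1 and the inequalities of Jensen and Markov. There are at most $2^K$ leaves, so $\Pr[\mathcal G^c]\le2\epsilon$.

**Anti-concentration.** Let $\mathcal B$ be the event that $\ell=\ell(v)$ satisfies
$$HN_{j+1}(p_\ell)<\eta w_\ell\qquad\text{and}\qquad|p_\ell(v)|\le\eta w_\ell.$$
Let $\mathcal E$ be the event that $\ell=\ell(v)$ satisfies $|p_\ell(v)|\le\eta w_\ell<|p_\ell(v')|$. We bound $\Pr[\mathcal E]$ from both sides.

The events $\mathcal B$ and $\mathcal G$ are determined by $\mathcal H$. Fix a value of $\mathcal H$ for which both hold. Then $p_\ell(v')$ is a polynomial in the uniform bits $(v'_i)_{i\in I}$. Its coefficient at $S\subseteq I$ is $\mathbb E[\partial_Sp_\ell(v')\mid\mathcal H]$. Its coefficients of degree $j$ thus have Euclidean norm at least
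$$\|A_\ell|_I\|-Z_\ell\ge4\eta w_\ell>0.$$
Parseval's identity and Fact 3.6 give $\Pr[\mathcal E]\ge\frac129^{-d}\Pr[\mathcal B\cap\mathcal G]$.

Now condition instead on $x$, on $\mathcal R$ and on $\ell(v)=\ell$. On $\mathcal R\setminus Q_\ell$, the vector $v$ is still uniform and $v'$ resamples it at rate $\beta$. The other coordinates outside $Q_\ell$ are fixed and agree in $v$ and $v'$. The event $\mathcal E$ forces one of the two PTFs $\operatorname{sign}(\eta w_\ell\pm p_\ell)$ to change value. Hence $\Pr[\mathcal E]\le9^{-d}\epsilon/2$.

It follows that $\Pr[\mathcal B\cap\mathcal G]\le\epsilon$, and so $\Pr[\mathcal B]\le3\epsilon$.

**Completing the step.** Suppose that $\mathcal B$ fails and that $N_{j+1}(p_\ell)\le K|p(v)|$. Since $p_\ell(v)=p(v)$, the failure of either condition in $\mathcal B$ gives $w_\ell\le(HK/\eta)|p(v)|$. Let $\ell'$ be the leaf reached by $v$ in the new tree. Lemma E.3 gives
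$$N_j(p_{\ell'})\le\big(HK/\eta+C\lambda(|J_\ell|+1)^dK\big)\,|p(v)|.$$
This factor and the new depth are both at most $(\lambda/\sigma\epsilon)^C$. That proves (6) for $j$. ∎

### C.3 Proof of Lemma 4.5

By Lemma 4.2 we may assume that $\nu$ satisfies (3). Put $\epsilon_0=\epsilon/(10k)$ and $L=\lambda+k+\ln(4k/\epsilon)$.

**A bounded approximation of one PTF.** Let $f=\operatorname{sign}p$. Take the tree and the number $K$ from Lemma 4.4 with error $\epsilon_0$. Apply Lemma E.1 with $j=0$ and $q=K+\ln(1/\epsilon_0)+2$, and take a union bound over the leaves. This gives $1\le H\le(\lambda/\sigma\epsilon_0)^C$ such that, with probability at least $1-2\epsilon_0$, the leaf $\ell=\ell(v)$ satisfies
$$|p_\ell(v)-\mathbb E_\nu p_\ell|\le HN_1(p_\ell)\qquad\text{and}\qquad|p_\ell(v)|\ge N_1(p_\ell)/K.\tag{7}$$

Let $m$ be the least odd integer above $32H^2K^2\ln(2/\epsilon_0)$. Let $\Psi(\theta)$ be the expected majority of $m$ independent signs, each with mean $\sin\theta$. This is a trigonometric polynomial of degree at most $m$ with values in $[-1,1]$. If $1/(2HK)\le|\theta|\le1$, then $|\sin\theta|\ge1/(4HK)$, and Hoeffding's inequality gives $|\Psi(\theta)-\operatorname{sign}\theta|\le\epsilon_0$.

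Define
$$\psi_\ell=\begin{cases}\operatorname{sign}(\mathbb E_\nu p_\ell)&\text{if }N_1(p_\ell)=0\text{ or }|\mathbb E_\nu p_\ell|>HN_1(p_\ell),\\[2pt]\Psi\big(p_\ell/(2HN_1(p_\ell))\big)&\text{otherwise,}\end{cases}$$
and let $\psi(v)=\psi_{\ell(v)}(v)$. In both cases (7) implies $|\psi(v)-f(v)|\le\epsilon_0$. Since $|\psi|\le1$, we get $\|f-\psi\|_1\le5\epsilon_0$.

**Passing to polynomials.** By Lemma B.1, each $\psi_\ell$ has an $(L+K)$-approximation $P_\ell$ of degree at most $D_d(L+K+2m)$. We may replace $P_\ell$ by its real part. The polynomial
$$P(v)=\sum_\ell\mathbf 1[\ell(v)=\ell]\,P_\ell(v)$$
has degree at most $K+D_d(L+K+2m)$, and $\|\psi-P\|_L\le2^Ke^{-L-K}\le e^{-L}$.

**Several PTFs.** Let $f=g(f_1,\dots,f_k)$, and construct $\psi_i$ and $P_i$ for each $f_i$. The multilinear extension of $g$ is $1$-Lipschitz in each variable on $[-1,1]^k$. Together with Lemma E.4 for $q=1$, this gives
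$$\|f-g(P_1,\dots,P_k)\|_1\le5k\epsilon_0+2ke^{-L}\le\epsilon.$$
The degree of $g(P_1,\dots,P_k)$ is at most $\sum_i\deg P_i$. All the numbers $K,L,m$ are at most $(k\lambda/\sigma\epsilon)^C$, so Lemma 4.3 gives the stated bounds on $D$. ∎

## D Order $d-1$ Does Not Suffice

*Proof of Theorem 4.7.* Let $n=mrd$. Encode $u\in\{\pm1\}^m$ by independent blocks $x^{(i,l)}\in\{\pm1\}^d$, for $i\le m$ and $l\le r$. The block $x^{(i,l)}$ is uniform subject to the product $\chi(x^{(i,l)})$ of its bits being $u_i$. Let $\mu$ be the law of the encoding when $u$ has an arbitrary distribution $\pi$.

**The tail bound.** For $T\subseteq[d]$, let $I_T$ be the set of coordinates whose position within their block lies in $T$. If $T\ne[d]$, the coordinates in $I_T$ are jointly uniform under $\mu$.

Let $A$ be a form of degree between $1$ and $d-1$. All nonconstant monomials of degree below $d$ have mean zero, so $A^\mu=A$. Each monomial of $A$ misses some position, so $\sum_{T\subseteq[d]}(-1)^{|T|}A|_{I_T}=0$. Thus $A$ is a signed sum of the forms $A|_{I_T}$ with $T\ne[d]$.

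Each of these forms has the same law under $\mu$ as under the uniform distribution $\mathcal U$. Under $\mathcal U$ it is a conditional expectation of $A$. Hence $\|A\|_{L^q(\mu)}\le2^d\|A\|_{L^q(\mathcal U)}$, and Fact 3.4 shows that $\mu\in\mathcal M$.

**Decoding.** Let $\varphi(u)=\operatorname{sign}(\langle w,u\rangle-t)$ with $w\in\mathbb Z^m$ and $\|w\|\le W$. We may take $t\in\mathbb Z+\frac12$. Define $f=\operatorname{sign}p$, where
$$p(v)=\frac1{\rho^dr}\sum_{i,l}w_i\,\chi(v^{(i,l)})-t.$$
Given $u$, the variable $p(x\odot z)$ has mean $\langle w,u\rangle-t$ and variance at most $W^2/(\rho^{2d}r)$. By Chebyshev's inequality,
$$\Pr[f(x\odot z)\ne\varphi(u)\mid u]\le\frac{4W^2}{\rho^{2d}r}.\tag{8}$$

**Part (b).** Take $r=\lceil4W^2/(\rho^{2d}\epsilon)\rceil$ and encode each example, keeping its label. By (8), the smoothed optimum of the new problem exceeds the optimum of the original one by at most $\epsilon$. Run the assumed learner, and classify $u$ by applying its hypothesis to a fresh encoding. The excess error is at most $2\epsilon$, and we rescale $\epsilon$.

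**Part (a).** Let $\varphi$ be the majority of an odd number $m$ of bits, and take $r=\lceil48m/\rho^{2d}\rceil$. Then $n=\Theta(m^2)$ and the bound in (8) is at most $1/12$.

Uniform approximation of majority to within $1/3$ requires degree $\Omega(m)$ [Pat92]. By linear programming duality there is a distribution $\pi$ such that $\mathbb E_\pi|Q-\varphi|\le1/3$ forces $\deg Q=\Omega(m)$. Use this $\pi$, and put $Q(u)=\mathbb E[P_z(x)\mid u]$.

The conditional mean of a monomial $x_S$ is zero or a monomial in $u$ of degree at most $|S|/d$. So $\deg Q\le\max_z\deg P_z$. Also $\mathbb E_\pi|Q-\varphi|\le\frac16+2\cdot\frac1{12}=\frac13$. Hence $\max_z\deg P_z=\Omega(m)=\Omega(\sqrt n)$. ∎

**An example without a Poincaré inequality.** Use the same encoding with blocks of size $d+1$, with $m=1$ and $u$ uniform. The resulting $\mu$ is sub-exponential of order $d$, so Theorem 4.6 applies to it. Under $\mu_\sigma$, the average block parity $F$ has variance at least $\rho^{2d+2}$, while $\sum_i(\partial_iF)^2=(d+1)^2/n$. For fixed $\sigma<1/2$, the Poincaré constant of $\mu_\sigma$ is therefore $\Omega(n)$.

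## E Proofs of Auxiliary Lemmas

In Lemmas E.1–E.3, all polynomials are real and have degree at most $d$.

**Lemma E.1.** *Define the functions*
$$\Delta_j(p)=\Big(\sum_{|S|=j}(\partial_Sp-\mathbb E_\nu\partial_Sp)^2\Big)^{1/2},\qquad\Gamma_j(p)=\Big(\sum_{|S|\ge j}(\partial_Sp)^2\Big)^{1/2}.$$
*For $j\ge0$ and $q\ge2$,*
$$\|\Delta_j(p)\|_q\le C\lambda q^\kappa N_{j+1}(p),\qquad\|\Gamma_j(p)\|_q\le C\lambda q^\kappa N_j(p).$$
*In particular, $\|p\|_q\le C\lambda q^\kappa N_0(p)$.*

*Proof.* By (3), $\|A^\nu\|_q\le C\lambda q^\kappa\|A\|$ for every form $A$ of degree between $1$ and $d$. For $|S|=j$ we have
$$\partial_Sp-\mathbb E_\nu\partial_Sp=\sum_{l>j}(\partial_Sp^{[l]})^\nu.$$
The triangle inequality in $L^{q/2}$ now gives
$$\|\Delta_j(p)\|_q^2\le C\lambda^2q^{2\kappa}\sum_{l>j}\sum_{|S|=j}\|\partial_Sp^{[l]}\|^2\le C\lambda^2q^{2\kappa}N_{j+1}(p)^2.$$
The second bound follows from $\Gamma_j(p)\le N_j(p)+\sum_{l\ge j}\Delta_l(p)$. The last follows from $|p|\le\Gamma_0(p)$. ∎

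**Lemma E.2.** *If $\deg F+\deg G\le d$, then $N_0(FG)\le C\lambda^2N_0(F)N_0(G)$.*

*Proof.* Multiply the expansions (2) of $F$ and $G$ around a point $v$ of the cube, and use $(x_i-v_i)^2=-2v_i(x_i-v_i)$ for $x_i\in\{\pm1\}$. Comparing coefficients gives
$$\partial_U(FG)(v)=\sum_{S\cup T=U}(-2)^{|S\cap T|}v_{S\cap T}\,\partial_SF(v)\,\partial_TG(v).$$
Only sets with $|U|\le d$ contribute, and $\sum_{S\cup T=U}4^{|S\cap T|}=6^{|U|}$. By Cauchy–Schwarz, $\Gamma_0(FG)\le6^{d/2}\Gamma_0(F)\Gamma_0(G)$. Jensen's inequality gives $N_0(FG)\le\|\Gamma_0(FG)\|_2$. Now apply Hölder's inequality and Lemma E.1 with $q=4$. ∎

**Lemma E.3.** *Let $p_u$ be obtained from $p$ by fixing the coordinates in $J$ to $u\in\{\pm1\}^J$. Then*
$$N_j(p_u)\le\big\|p^{[j]}|_{J^c}\big\|+C\lambda(|J|+1)^dN_{j+1}(p).$$

*Proof.* If $S$ meets $J$, then $\partial_Sp_u=0$. For $S\subseteq J^c$, (2) gives
$$\partial_Sp_u(v)=\partial_Sp(v)+E_S(v),\qquad E_S(v)=\sum_{\emptyset\ne T\subseteq J}\partial_{S\cup T}p(v)\,(u-v)_T.$$
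Consider the sets $S\subseteq J^c$ with $|S|\ge j$. Over these sets, the numbers $\mathbb E_\nu\partial_Sp$ have Euclidean norm at most $\|p^{[j]}|_{J^c}\|+N_{j+1}(p)$.

Each $E_S$ has at most $(|J|+1)^d$ nonzero terms, and in each of them $|(u-v)_T|\le2^d$. Hence $\sum_SE_S^2\le4^d(|J|+1)^d\,\Gamma_{j+1}(p)^2$. Jensen's inequality and Lemma E.1 with $q=2$ finish the proof. ∎

**Lemma E.4.** *Let $q\ge1$, and suppose $|F_i|\le1$ and $\|F_i-P_i\|_{mq}\le\xi\le1/m$ for $i=1,\dots,m$. Let $g$ be the product of $m$ variables or, if the $F_i$ are real, the multilinear extension of a function $\{\pm1\}^m\to\{\pm1\}$. Then*
$$\|g(F_1,\dots,F_m)-g(P_1,\dots,P_m)\|_q\le2m\xi.$$

*Proof.* In both cases $|\partial_Sg(F_1,\dots,F_m)|\le1$ for every $S$. By (2) and Hölder's inequality, the norm is at most
$$\sum_{S\ne\emptyset}\xi^{|S|}=(1+\xi)^m-1\le2m\xi.\qquad∎$$
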